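# Lazy Rewiring Is Almost Surely Suboptimal and Exact Rewiring Is Polynomially Slow at the Original RRT* Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The corrected optimality proof of RRT* needs a connection radius of order $(\log n/n)^{1/(d+1)}$. RRT# and RRT$^X$ keep the original radius $\gamma(\log n/n)^{1/d}$ and pass cost improvements through the graph. RRT# does so exactly, and RRT$^X$ does so once an improvement exceeds a tolerance $\varepsilon$. We analyze both schemes for Euclidean length in static environments, in every dimension $d\ge2$, with uniform sampling and $\gamma$ above an explicit constant.

For every fixed $\varepsilon>0$, the paths of the second scheme almost surely stay bounded away from the optimum. We assume only that the root has positive clearance and that optimal paths leave it in countably many directions. The conclusion holds for every radius exponent in $(1/(d+1),1/d]$. It also holds for RRT* if descendant costs are not updated, or if rewirings that gain at most $\varepsilon$ are ignored.

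For $\varepsilon=0$ and exponent $1/d$, the first $n$ iterations almost surely require $n^{1+1/d}/\mathrm{polylog}(n)$ cost updates for infinitely many $n$. This exponent is tight in the empty cube. A tolerance that tends to zero slowly avoids both problems.

## I. Introduction

An anytime motion planner should converge to an optimal path and spend little time on each sample. Karaman and Frazzoli [1] designed RRT* to do both, using a radius of order $(\log n/n)^{1/d}$ and hence $O(\log n)$ neighbors per sample. Solovey, Janson, Schmerling, Frazzoli and Pavone [2] found that the optimality proof mishandles the order in which samples arrive. Their corrected proof uses the exponent $1/(d+1)$, which gives polynomially many neighbors. They asked whether this change is needed.

A natural alternative is to keep the small radius and let improvements travel beyond the newest sample. RRT# [3] restores exact shortest-path costs after each insertion. RRT$^X$ [4] lets a vertex notify its neighbors only when its cost has fallen by more than a fixed $\varepsilon$. It is presented in [4] as asymptotically optimal with $\Theta(\log n)$ amortized time per iteration, against $\omega(\log^2n)$ for RRT#. The gap found in [2] might therefore seem easy to avoid.

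*Contribution.* We show that neither scheme is both optimal and fast.

1. With a fixed tolerance, optimality fails **with probability one** (Theorem 1). This holds in every dimension and for every exponent in $(1/(d+1),1/d]$. It applies to every problem whose root has clearance and whose optimal paths have countably many initial directions, including obstacle-free problems. The proof in [2] applies to the same planners, so for them the exponent $1/(d+1)$ is tight.
2. With zero tolerance and exponent $1/d$, the amortized number of cost updates per iteration is at least $n^{1/d}/\mathrm{polylog}(n)$ infinitely often (Theorem 2). This exceeds the neighbor count at the enlarged radius of [2]. We prove a matching upper bound, up to logarithms, in the empty cube.
3. Any tolerance $\varepsilon(n)\downarrow0$ recovers the limit of the underlying graph. For bounded costs, it does so at an overhead factor of $O(1/\varepsilon(n))$ (Proposition 1).

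For exponent $1/d$, the first two results assume the lower bound on $\gamma$ in (1) below. Theorem 1 does not cover RRT* with exact descendant costs and no rewiring threshold.

The closest precedent for Theorem 1 is the almost-sure suboptimality of RRT [1], whose proof also examines the tree near its root. RRT never rewires, whereas our planners may rewire indefinitely. Brandenberger et al. [5] found a threshold of order $n^{-1/(d+1)}$ for time-ordered connectivity in geometric graphs with independent edge times. Lemma 4 uses a weighted form of the standard first-moment count that they also use.

Section II describes the model. Sections III, IV and V treat fixed, zero and vanishing tolerance, and Section VI concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $|D|$ for Lebesgue measure, and $\zeta_d$ for the volume of the unit ball. Logarithms are natural.

### A. Motion planning

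A problem consists of a closed free space $\mathcal F$ inside a unit cube of $\mathbb R^d$, $d\ge2$, a root $s$ in the interior of $\mathcal F$, and a closed goal set not containing $s$. The goal may be a single point. We assume that some path of finite length in $\mathcal F$ joins $s$ to the goal, and denote the least such length by $c^*$. Under the usual robustness assumption of [1], this equals the robust optimum of [2].

Take $s$ as the origin, and let $\mathcal B_t$ be the closed ball of radius $t$ around it. Let $\eta>0$ be the steering parameter. Fix $\delta\in(0,\eta]$ such that $\mathcal B_\delta$ lies in $\mathcal F$ and misses the goal. Every optimal path begins with a segment from $s$ to $\delta u$, for some unit vector $u$.

**Definition 1.** A problem is *nondegenerate* if its optimal paths have at most countably many initial directions $u$.

For example, a problem with finitely many optimal paths is nondegenerate.

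### B. Algorithms

Throughout, the radius is

$$r(n)=\gamma\Big(\frac{\log n}{n}\Big)^{a},\qquad \frac1{d+1}<a\le\frac1d,\qquad \gamma>2\Big(\frac{|\mathcal F|}{\zeta_d}\Big)^{1/d}\ \text{ if }a=\frac1d. \tag{1}$$

For $a<1/d$, any $\gamma>0$ is allowed. The constants prescribed in [1] for the rapidly-exploring random graph (RRG) satisfy (1).

Each vertex $v$ stores a label $\ell(v)$, with $\ell(s)=0$, and each vertex other than $s$ stores a parent. The operation RELAX$(x,y)$ tests whether $\ell(x)+\|x-y\|<\ell(y)$. If so, it assigns this value to $\ell(y)$ and makes $x$ the parent of $y$. The operation ANNOUNCE$(v)$ runs RELAX$(v,y)$ for every neighbor $y$ of $v$ and records $g(v)=\ell(v)$.

Algorithm 1 combines the extension step of RRT* [2] with the $\varepsilon$-consistency rule of RRT$^X$. Samples are independent and uniform in $\mathcal F$. STEER moves from the nearest vertex toward the sample, stopping at the sample or after distance $\eta$.

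```
Algorithm 1 (tolerance ε)
 1  V = {s};  ℓ(s) = g(s) = 0
 2  for n = 1, 2, ...
 3      x_rand = SAMPLE-FREE();  x_near = NEAREST(x_rand, V)
 4      z = STEER(x_near, x_rand, η)
 5      if COLLISION-FREE(x_near, z)
 6          join z to x_near and to all visible vertices
              within min{r(|V|), η};  add z to V
 7          ℓ(z) = ∞;  RELAX(x, z) for every neighbor x of z
 8          ANNOUNCE(z)
 9      while some vertex v has g(v) − ℓ(v) > ε
10          ANNOUNCE(v)
```

Lines 3–6 build the RRG. We denote it by $G_n$ after iteration $n$. The parent pointers form a spanning tree, and a *tree path* is a path from $s$ in this tree at the end of some iteration. Theorem 1 uses only the following properties.

**Definition 2.** A planner that builds $G_n$ is *lazy*, with tolerance $\varepsilon\in(0,\infty]$, if:

- **(P1)** Labels and parents change only through RELAX along edges of the graph.
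- **(P2)** A new vertex $z$ first receives the label given by line 7. We denote this label by $\ell_0(z)$.
- **(P3)** RELAX is run between two vertices from earlier iterations only if one of them satisfies $\ell<\ell_0-\varepsilon$.

Labels never increase. Hence, whenever $v$ is an ancestor of $w$,

$$\ell(w)\ge\ell(v)+(\text{length of the tree segment from }v\text{ to }w). \tag{2}$$

**Remark 1.** Three kinds of planners are lazy.

- Algorithm 1 with $\varepsilon>0$. The other devices of static RRT$^X$ preserve (P1)–(P3): culling neighbors, ordering or truncating the queue, and letting an inconsistent vertex choose a new parent. We take a new vertex to be made consistent on insertion, as in line 8. RRT$^X$ places its root at the destination, which only changes the names.
- RRT* with stored costs that are not passed to descendants. This is the case $\varepsilon=\infty$.
- RRT* with exact costs that performs only rewirings gaining more than $\varepsilon$. Each descendant update then comes from a vertex whose label has just fallen by more than $\varepsilon$.

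### C. The graph near the root

A sample in $\mathcal B_{\delta/2}$ has its nearest vertex within distance $\delta/2$, so it is always inserted unchanged. A vertex that was displaced by steering is at distance at least $\eta$ from all earlier vertices. Thus the vertices in $\mathcal B_{\delta/2}$ are exactly $s$ and the samples that fall there.

**Lemma 1.** There are constants $\kappa\in(0,1/4)$ and $K\ge1$ such that almost surely, for all large $n$:

1. The radius used in iteration $n$ lies in $[r(n),Kr(n)]$. Any two vertices of $G_n$ in $\mathcal B_\delta$ at distance at most $r(n)$ are adjacent.
2. Every ball of radius $(\frac12-\kappa)r(n)$ centered in $\mathcal B_{\delta/4}$ contains a vertex of $G_{n-1}$.
3. Every edge created in iteration $n$ with an endpoint in $\mathcal B_{\delta/8}$ has length at most $Kr(n)$.

*Proof.* At the start of iteration $n$ we have $|V|\le n$. By the law of large numbers, $|V|$ is eventually at least a fixed multiple of $n$. Also $\min\{r(m),\eta\}\ge r(n)$ for $2\le m\le n$ when $n$ is large, and the first vertex is joined to $s$. This proves part 1.

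By (1), we can choose $\kappa$ so that $n\zeta_d(\frac12-2\kappa)^dr(n)^d/|\mathcal F|\ge(1+\kappa)\log n$ for large $n$. Take a $\kappa r(n)/2$-net of $\mathcal B_{\delta/4}$ with $O(n)$ points. With probability $1-O(n^{-\kappa})$, each net point is within $(\frac12-2\kappa)r(n)$ of one of the first $n$ samples. Apply Borel–Cantelli along $n=\lceil(1+b)^j\rceil$. For small $b>0$, the remaining slack covers the intermediate values of $n$. This proves part 2.

For part 3, only the edge from $x_{\rm near}$ to $z$ needs attention. The open ball around $z$ of radius $\|z-x_{\rm near}\|$ contains no earlier vertex. If this radius exceeded $r(n)$, the ball would contain an open ball of radius $r(n)/2$ centered in $\mathcal B_{\delta/4}$, contrary to part 2. ∎

Let $y,o\in\mathcal B_{\delta/4}$ with $\|y-o\|\ge r(n)/2$. Apply part 2 at the point at distance $r(n)/2$ from $y$ toward $o$. This gives a vertex $x$ of $G_{n-1}$ with

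$$\|x-y\|\le r(n),\qquad \|x-o\|\le\|y-o\|-\kappa r(n). \tag{3}$$

## III. Fixed tolerance

**Theorem 1.** Run a lazy planner with radius (1) on a nondegenerate problem. Almost surely there is a random $\Delta>0$ such that every tree path, in every iteration, that ends within distance $\Delta$ of the goal has length at least $c^*+\Delta$.

The theorem concerns true path lengths. A lower bound on labels would not suffice, because an outdated label can exceed the length of its tree path.

We use (2) instead. It implies that the *label error* $\ell(v)-\|v\|$ cannot decrease along a tree path. On any fixed ray from $s$, we find two points at which the errors are permanently in the opposite order. The farther point is served by an unusually straight chain of early samples (Lemma 3). That chain jumps over the nearer point, and later samples cannot supply an equally straight time-ordered chain to it (Lemma 4). Cascades do not help, because labels near the root are smaller than $\varepsilon$ from the start (Lemma 2). This configuration occurs independently at infinitely many scales, so tree paths cannot converge to the ray.

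**Remark 2.** The optimality proof in [2] uses only the best-parent inequality (P2) and the fact that costs never increase. It therefore applies to the labels of a lazy planner, and by (2) to its paths. Hence Theorem 1 cannot be extended to $a=1/(d+1)$.

### A. Proof of Theorem 1

**Lemma 2.** Almost surely the following holds for every $o\in\mathcal B_{\delta/8}$. For each vertex $z$ close enough to $o$, there is a vertex $z'$ with

$$\|z'-o\|\le\|z-o\|,\qquad \ell_0(z)\le\ell_0(z')+\|z-o\|/\kappa,$$

such that either $z'=o$, or $z'$ was inserted in an iteration $n'$ with $\|z'-o\|<r(n')/2$. In particular, all vertices in some ball around $s$ satisfy $\ell_0\le\varepsilon$.

*Proof.* Choose a ball around $o$ in which every vertex, except possibly $o$ itself, is inserted after Lemma 1 takes effect. Start at $z$. Until the current vertex qualifies as $z'$, apply (3) to it, with $n$ equal to its own insertion iteration.

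Each step leads to an earlier neighbor closer to $o$, so the process stops. The steps have total length at most $\|z-o\|/\kappa$, and (P2) gives the inequality.

For $o=s$, the vertex $z'$ is $s$ or a neighbor of $s$. Thus $\ell_0(z)\le(1+1/\kappa)\|z\|$. ∎

We call this ball around $s$ the *quiet ball*. By (P3), an edge inside it is relaxed only in the iteration that inserts its later endpoint.

Let iterations occur at the arrival times of an independent rate-one Poisson process. The samples and their times then form a Poisson process on $\mathcal F\times(0,\infty)$ with intensity $1/|\mathcal F|$. If iteration $n$ occurs at time $\tau$, then $r(\tau)/2\le r(n)\le2r(\tau)$ for all large $n$, almost surely.

For large $i$, let $T_i$ be the large solution of $r(T_i)=2^{-i}$, and put $k_i=T_i2^{-id}$. The function $\tau r(\tau)^d$ is increasing, and $T_{i+1}/T_i\to2^{1/a}<2^{d+1}$. Hence, for some $\lambda<2$ and all large $i$,

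$$i/C\le k_i\le k_{i+1}\le\lambda k_i. \tag{4}$$

Constants $C$ may change from line to line. They never depend on the parameters $j,\omega,\beta,m$ below.

Fix a unit vector $u$. Write $y_1=y\cdot u$, let $y^\perp=y-y_1u$, and put

$$\psi(y)=\|y\|-y_1.$$

This function is nonnegative and subadditive. For a scale $j$, set

$$\rho=2^{-j},\qquad \theta=k_j^{-1/(d-1)},\qquad p=\tfrac\rho8u,\qquad q=\tfrac\rho4u.$$

Almost surely no vertex other than $s$ lies on the line $\mathbb Ru$. Indeed, given the past, a new vertex lands on it only if the sample belongs to a finite union of lines.

**Definition 3.** For $\omega\in(0,1)$ and $i\ge0$, let $\alpha_i=(\omega\sqrt{i+1}/k_{j+i})^{1/(d-1)}$. The event $\mathfrak E^1_j$ states that, for every $i\ge0$, a sample $w_i$ arrives during $(T_{j+i-1},T_{j+i}]$ with

$$\tfrac2{64}2^{-i}\rho\le\tfrac\rho4-(w_i)_1\le\tfrac3{64}2^{-i}\rho,\qquad \|w_i^\perp\|\le\alpha_i2^{-i}\rho.$$

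**Lemma 3.** For fixed $\omega$, the probability of $\mathfrak E^1_j$ is bounded away from zero for large $j$. Almost surely, for all large $j$, this event implies

$$\limsup_{z\to q}\ell_0(z)\le\rho/4+C_1\omega^{2/(d-1)}\theta^2\rho,$$

where $z$ ranges over all vertices ever inserted and $C_1$ is independent of $j$ and $\omega$.

*Proof.* The numbers of candidates for the different $w_i$ are independent Poisson variables with means at least $\omega\sqrt{i+1}/C$. The product $\prod_i(1-e^{-\omega\sqrt{i+1}/C})$ is positive, which proves the first claim.

By (4), $\sup_i\alpha_i\to0$ as $j\to\infty$. For large $j$ we therefore have

$$\|w_0\|\le\rho/4,\qquad \|w_{i+1}-w_i\|\le2^{-i}\rho/16,\qquad \|w_i-q\|\le2^{-i}\rho/16.$$

The radius when $w_i$ arrives is at least $2^{-i}\rho/2$. So $w_0$ is joined to $s$, and $w_{i+1}$ is joined to $w_i$.

The step from $w_i$ to $w_{i+1}$ advances at least $2^{-i}\rho/128$ along $u$. Since $\psi(y)\le\|y^\perp\|^2/(2y_1)$ for $y_1>0$, property (P2) gives, for every $i$,

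$$\ell_0(w_i)\le\frac\rho4+C\rho\sum_{h\ge0}\alpha_h^22^{-h}\le\frac\rho4+C_1\omega^{2/(d-1)}\theta^2\rho.$$

Now let $z\to q$, and take $z'$ and $n'$ from Lemma 2. Since $q$ is not a vertex, $n'\to\infty$. If $z'$ arrives during $(T_{j+i},T_{j+i+1}]$, then $w_i$ is already present and $\|w_i-q\|\le r(n')/4$. Hence $w_i$ is a neighbor of $z'$, and

$$\ell_0(z)\le\ell_0(w_i)+r(n')+\|z-q\|/\kappa.$$

The last two terms tend to zero. ∎

We turn to the nearer point $p$. For $\beta\in(0,1)$, define the tube

$$W=\{y:\rho/16\le y_1\le\rho/7,\ \|y^\perp\|\le\beta\theta\rho\},$$

and put $\xi=\beta^2\theta^2\rho$.

**Lemma 4.** There is a constant $\beta>0$ and, for large $j$, an event $\mathfrak E^2_j$ of probability at least $1/2$ that is determined by the samples in $W$ and their times. Almost surely, for all large $j$, this event implies that every vertex sufficiently close to $p$ has label greater than $\rho/8+\xi$ at all times.

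*Proof.* **The event.** Call $(T_{j+i},T_{j+i+1}]$ *phase $i$*, and let $R_i=4K2^{-i}\rho$. An *$i$-chain* is a sequence of samples in $W$ from phase $i$, in order of arrival, whose steps have length at most $R_i$. Its *score* is the sum, over its steps $y$, of

$$y_1-\frac{\psi(y)}{\beta\theta^2}.$$

Since $|W|\le C\beta^{d-1}/T_j$, the expected number of samples in $W$ up to the end of phase $i$ is at most

$$N_i:=C\beta^{d-1}2^{(d+1)i}.$$

For $\|y\|\le R_i$ we have $\psi(y)\ge\|y^\perp\|^2/(2R_i)$. A Gaussian integral and (4) give

$$\mu_i:=\frac{T_{j+i+1}}{|\mathcal F|}\int_{\|y\|\le R_i}\exp\Big(\frac{y_1}{R_i}-\frac{\psi(y)}{\beta\theta^2R_i}\Big)dy\le Ck_{j+i}(\beta\theta^2)^{\frac{d-1}2}\le C\beta^{\frac{d-1}2}\lambda^i.$$

The expectation of a sum over tuples of distinct Poisson points is the corresponding integral against the intensity. Requiring $h$ points to arrive in order contributes a factor $1/h!$. Therefore

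$$\mathbb E\sum_{i\text{-chains}}e^{\text{score}/R_i}\le N_i\sum_{h\ge0}\frac{\mu_i^h}{h!}=N_ie^{\mu_i}.$$

For an integer $m$ to be fixed, let $\mathfrak E^2_j$ be the event that:

- no sample arrives in $W$ by time $T_{j+m}$; and
- for every $i\ge m$, all $i$-chains have score at most $R_i(\mu_i+(d+2)i)$.

By Markov's inequality, this event fails with probability at most $C\beta^{d-1}2^{(d+1)m}$. Since $\lambda<2$, we also have

$$\sum_{i\ge m}R_i\big(\mu_i+(d+2)i+1\big)+2\beta\rho\le C\rho\big(\sqrt\beta+m2^{-m}\big). \tag{5}$$

Choose $m$ large and then $\beta$ small. We can ensure that $R_m\le\rho/64$, that the right side of (5) is less than $\rho/32$, and that the failure probability is at most $1/2$.

**The history of a label.** Associate a path with every label. The root has the trivial path. When RELAX$(x,y)$ succeeds, $y$ receives the current path of $x$ followed by the edge $xy$. The length of this path equals the label, and its edges were relaxed at nondecreasing times. It has no repeated vertex, because each relaxation strictly lowers a label.

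Suppose that $\mathfrak E^2_j$ holds, and that a vertex $v$ with $\|v-p\|\le\min\{\xi,R_m/2\}$ has $\ell(v)\le\rho/8+\xi$ at some time. Let $P$ be the associated path. The sum of $\psi$ over its edges is $\ell(v)-v_1\le2\xi$. For large $j$, every point $y$ of $P$ satisfies $\|y\|\le\rho/7$ and

$$\|y^\perp\|^2=\psi(y)(\|y\|+y_1)\le\xi\rho=(\beta\theta\rho)^2.$$

In particular, $P$ lies in the quiet ball when $j$ is large. Call the later-inserted endpoint of an edge its *owner*. Each edge of $P$ was relaxed when its owner arrived, so the owners occur along $P$ in order of arrival.

Let $P'$ consist of the vertices of $P$ after the last one with $y_1<\rho/16$. They all lie in $W$, so they all arrive after $T_{j+m}$. By Lemma 1, an edge whose owner arrives in phase $i$ has length at most $R_i/2$. In particular, the edge entering $P'$ has length at most $R_m/2$.

List the distinct owners of the edges of $P'$ in order. From the first to the last, they advance along $u$ by at least

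$$\rho/16-2R_m\ge\rho/32.$$

Consecutive owners own consecutive edges. Hence a step that leaves an owner from phase $i$ has length at most $R_i$. The list thus splits into at most one $i$-chain for each $i\ge m$, with at most one further step after each chain.

By subadditivity, the sum of $\psi$ over all these steps is at most $2\xi$. Since $2\xi/(\beta\theta^2)=2\beta\rho$, the total advance is bounded by the left side of (5). It is therefore less than $\rho/32$, a contradiction. ∎

We now finish the proof. Choose $\omega$ so that $C_1\omega^{2/(d-1)}\le\beta^2/2$.

The events $\mathfrak E^1_j$ and $\mathfrak E^2_j$ depend on disjoint parts of the slab $2^{-j}/16\le y_1\le2^{-j}/4$. These slabs are disjoint as $j$ runs over the multiples of 3. By independence and Borel–Cantelli, both events occur together for infinitely many $j$, almost surely. Since the problem is nondegenerate, this holds simultaneously for all optimal initial directions $u$.

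Suppose that no $\Delta$ as in the theorem exists. Then there are tree paths $\pi_h$, of length less than $c^*+1/h$, that end within $1/h$ of the goal. Parametrize them by arc length. By Arzelà–Ascoli and lower semicontinuity of length, a subsequence converges uniformly to an optimal path traversed at unit speed. Let $u$ be its initial direction.

Consider the edges of $\pi_h$ that begin at arc length at most $\delta/16$. We claim that their maximal length tends to zero. By Lemma 1, only finitely many edges with an endpoint in $\mathcal B_{\delta/8}$ exceed any given positive length. If the claim failed, one fixed edge would therefore occur infinitely often. That edge would lie on $\mathbb Ru$, which is impossible because $s$ is the only vertex on this line.

Fix a large $j$ for which both events occur in direction $u$. By the claim, $\pi_h$ contains vertices $p_h\to p$ and $q_h\to q$, in this order. Apply (2) in the iteration in which $\pi_h$ is a tree path. Lemmas 3 and 4 give

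$$\frac\rho4+\frac\xi2\ \ge\ \limsup_h\ell(q_h)\ \ge\ \liminf_h\big(\ell(p_h)+\|q_h-p_h\|\big)\ \ge\ \frac\rho4+\xi.$$

This contradiction proves Theorem 1. ∎

## IV. Zero tolerance

Let $D_n(v)$ be the distance from $s$ to $v$ in $G_n$. For a set $S$, let $U_n(S)$ count the pairs $(i,v)$ such that $i\le n$, $v\in S$ is a vertex of $G_{i-1}$, and $D_i(v)<D_{i-1}(v)$.

**Theorem 2.** Let the radius be (1) with $a=1/d$.

1. For every problem and every $t>0$, almost surely
$$U_n(\mathcal B_t)\ge n^{1+1/d}(\log n)^{-11}\quad\text{for infinitely many }n.$$
2. If $\mathcal F$ is the whole cube and $\eta\ge\sqrt d$, then almost surely $U_n(\mathcal F)\le n^{1+1/d}(\log n)^2$ for all large $n$.

A planner that explicitly stores exact distances on a ball around $s$ must perform every update counted in part 1. This includes Algorithm 1 with $\varepsilon=0$.

RRT# keeps exact distances at vertices whose distance plus heuristic is below the current solution cost [3]. By (6) below, these include all vertices near $s$ in late iterations, provided the heuristic is continuous and has value less than $c^*$ at $s$. Examples are the zero heuristic, and the straight-line heuristic when obstacles force a detour.

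The lower bound compares two scales. Graph distances converge to Euclidean distances so slowly that they must often fall by $1/\mathrm{polylog}(n)$ while $n$ doubles. A single insertion, however, lowers them by only $O(r(n))$.

### A. Proof of the lower bound

We may assume $t\le\kappa\delta/24$. For large $n$, repeated use of (3), followed by one direct edge, shows that any two vertices $v,w\in\mathcal B_{\delta/12}$ of $G_{n-1}$ satisfy

$$\operatorname{dist}_{G_{n-1}}(v,w)\le\|v-w\|/\kappa. \tag{6}$$

Shortest paths to vertices in $\mathcal B_t$ therefore stay in $\mathcal B_{\delta/24}$. If such a path passes through the new vertex, (6) lets us bypass that vertex. Thus

$$D_{n-1}(v)-D_n(v)\le2Kr(n)/\kappa\qquad(v\in\mathcal B_t). \tag{7}$$

Let $A=\{x:t/4\le\|x\|\le t/2\}$. For $x\in A$, let $v_n(x)$ be the nearest vertex of $G_n$, and put

$$f_n(x)=D_n(v_n(x))-\|x\|.$$

Almost surely, $-r(n)\le f_n\le C$ on $A$ for all large $n$.

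**Lemma 5.** For each $x\in A$, we have $f_n(x)\to0$ in probability and $\Pr[f_n(x)\ge(\log n)^{-7}]\to1$.

*Proof.* Place $O(1/r(n))$ points on the segment from $s$ to $x$, including its ends, at spacing at most $\kappa r(n)$. By Lemma 1, for large $n$ the nearest vertices of consecutive points are equal or adjacent. Each point has expected distance $O(n^{-1/d})$ to its nearest vertex. The excess length of the resulting path is at most twice the sum of these distances, which has expectation $O((\log n)^{-1/d})$. This proves the first claim.

For the second claim, put $\xi=(\log n)^{-7}$ and define $\psi$ using $u=x/\|x\|$. Call a polygonal path from $s$ to $x$ *short* if its length is at most $\|x\|+2\xi$.

Suppose a short path visits $m$ of the first $T$ samples. Starting from $s$, their successive increments $y^{(1)},\dots,y^{(m)}$ satisfy $\sum\|y^{(l)}\|\le1$ and $\sum\psi(y^{(l)})\le2\xi$. The set of such increments has volume at most

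$$e^{2m}\Big(\int_{\mathbb R^d}e^{-m\|y\|-m\psi(y)/(2\xi)}\,dy\Big)^m\le\big(Cm^{-d}\xi^{(d-1)/2}\big)^m.$$

For the last step, polar coordinates bound the integral by $Cm^{-d}\int_0^\pi\phi^{d-2}(1+\phi^2/(C\xi))^{-d}d\phi$. A union bound over ordered tuples now gives

$$\Pr[\text{a short path visits }m\text{ of the first }T\text{ samples}]\le\big(CT\xi^{(d-1)/2}m^{-d}\big)^m. \tag{8}$$

Fix $i_0$, and set $m_i=i+\lceil C'2^{i/d}\xi^{(d-1)/(2d)}\rceil$ with $C'$ large. By (8), the following hold with probability at least $1-2^{-i_0}-o(1)$:

- No short path visits any of the first $2^{i_0}$ samples.
- For each $i>i_0$, no short path visits $m_i$ of the first $2^i$ samples.

Assume also that Lemma 1 holds from iteration $2^{i_0}$ onward. This has probability tending to one as $i_0\to\infty$.

If $f_n(x)<\xi$, then a shortest path to $v_n(x)$, followed by the segment to $x$, is short. Charge each of its edges to the later-inserted endpoint. Each vertex is charged at most twice, so the length of the path is at most

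$$r(n)+\sum_{i_0<i\le\lceil\log_2n\rceil}2m_iKr(2^{i-1})\le r(n)+C\sum_{i>i_0}i\,r(2^{i-1})+C\xi^{\frac{d-1}{2d}}(\log n)^{1+\frac1d}.$$

The last term tends to zero because $7(d-1)>2(d+1)$. For large $i_0$ and $n$, the total is less than $t/4\le\|x\|$, which is impossible. Letting $n\to\infty$ and then $i_0\to\infty$ proves the claim. ∎

Put $\Phi_j=\int_Af_{2^j}(x)\,dx$. Lemma 5, Fubini's theorem and the bounds on $f_n$ show that $\Phi_j\to0$ in probability. They also show that $\Pr[\Phi_j\ge bj^{-7}]\to1$ for some $b>0$. Almost surely, then, $\liminf\Phi_j\le0$, while $\Phi_j\ge bj^{-7}$ infinitely often. It follows that

$$\Phi_j-\Phi_{j+1}\ge j^{-9}\quad\text{for infinitely many }j,$$

since otherwise telescoping would give $\Phi_j\le Cj^{-8}$ for all large $j$.

Take a large such $j$ and set $n=2^j$. By (6), $D_{2n}(v_n(x))\le D_{2n}(v_{2n}(x))+r(n)/\kappa$. Hence

$$\int_A\big(D_n-D_{2n}\big)(v_n(x))\,dx\ge j^{-9}/2.$$

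By Lemma 1, each vertex equals $v_n(x)$ on a subset of $A$ of volume at most $\zeta_dr(n)^d$. So the distances of the vertices in $\mathcal B_t$ fall by a total of at least $j^{-9}r(n)^{-d}/C$. By (7),

$$U_{2n}(\mathcal B_t)\ge\frac{j^{-9}}{C\,r(n)^{d+1}}\ge\frac{n^{1+1/d}}{C(\log n)^{10+1/d}}.$$

This proves part 1. ∎

### B. Proof of the upper bound

We use backward analysis [6], adjusted for the dependence of the radius on the insertion order.

The vertices are now $X_0=s$ and independent uniform points $X_1,X_2,\dots$ A small ball centered in the cube has at least a $2^{-d}$ fraction of its volume inside it. By (1) and Borel–Cantelli, there is $b>0$ such that almost surely every late $X_n$ is within $r(n)$ of some $X_i$ with $i\le(1-b)n$.

This has two consequences. Only finitely many nearest-vertex edges exceed the connection radius. Also, summing radii along geometrically decreasing indices shows that all graph distances are bounded.

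It therefore suffices to fix integers $n_0$ and $M$, omit such exceptional edges after iteration $n_0$, and count only updates whose new value is at most $M$. Almost surely, some choice of $n_0$ and $M$ leaves the count unchanged.

Fix $l<n$, with $n$ large. Let $\mathfrak A$ be the event that iteration $n$ makes a counted update at $X_l$. On $\mathfrak A$, let $\pi$ be a shortest path to $X_l$ in $G_n$ with the fewest edges. Vertices two steps apart on $\pi$ are more than $r(n)$ apart. So $\pi$ has at most $H=2M/r(n)+2$ vertices.

Suppose that $n_0<i<n$, $i\ne l$ and $X_i\notin\pi$. Replace $X_i$ by $X_n$ in the list $X_1,\dots,X_{n-1}$. The resulting graph contains $\pi$, because an earlier index does not reduce the radius. Every path that avoids its $i$th vertex is a path of $G_{n-1}$, so any such path to $X_l$ is longer than $\pi$. Thus the $i$th vertex lies on every shortest path to $X_l$, and these paths have length at most $M$.

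The replacement preserves the distribution of the list. In any realization of $G_{n-1}$, at most $H$ indices have the property just described. Summing over $i$ gives

$$(n-n_0-2-H)\Pr[\mathfrak A]\le H.$$

Summing over $l$, iteration $n$ makes $O(H)=O((n/\log n)^{1/d})$ counted updates in expectation. Markov's inequality and Borel–Cantelli along the powers of two prove part 2. ∎

## V. Vanishing tolerance

**Proposition 1.** Run Algorithm 1, retaining all edges, with a positive tolerance $\varepsilon(n)\downarrow0$ in iteration $n$.

1. The length of the best tree path to the goal has the same limit as the length of the best path in $G_n$. In particular, the algorithm is asymptotically optimal whenever RRG is.
2. If all insertion labels are at most $L$, the first $n$ iterations call RELAX at most $(3+2L/\varepsilon(n))\,|E(G_n)|$ times.

*Proof.* At the end of iteration $n$, every edge $xy$ satisfies

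$$\ell(y)\le g(x)+\|x-y\|\le\ell(x)+\varepsilon(n)+\|x-y\|.$$

Fix a path of some $G_m$ from $s$ to a goal vertex $v$, with $h$ edges. For $n\ge m$, the label of $v$ exceeds the length of this path by at most $h\varepsilon(n)$, which tends to zero. By (2), the same bound holds for the tree path to $v$. Conversely, tree paths are paths of $G_n$. This proves part 1.

Each vertex is announced at most $1+L/\varepsilon(n)$ times, and line 7 uses each edge once. Summing over degrees proves part 2. ∎

For example, $\varepsilon(n)=1/\log\log(n+2)$ increases the number of relaxations by a factor of only $O(\log\log n)$ when labels are bounded.

## VI. Conclusion

At the original RRT* radius, and under the assumptions above, the tolerance determines both optimality and running time. A fixed positive tolerance gives a suboptimal limit almost surely. Zero tolerance forces polynomially many amortized updates for infinitely many $n$. A slowly vanishing tolerance recovers the limit of RRG at small overhead.

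We have not estimated the gap $\Delta$ in Theorem 1, which may be much smaller than $\varepsilon$. We also do not know whether the lower bound of Theorem 2 holds for all large $n$.
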